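# Singular Value Functions in a Principal–Agent Problem with Separable Effort Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Qiao proved $W^{2,1}_{\infty,loc}$ regularity for the value function of a continuous-time principal–agent problem whose marginal effort costs are convex, log-concave and flat at zero. We study when this can be improved to classical regularity. The agent is allowed a linear private benefit from output, of either sign; their model is the case of zero benefit. Under their conditions on the cost, the value function is in fact a classical solution. Conversely, consider identical tasks with unit volatility and a smooth marginal cost that rises from $0$ to $\infty$ with positive derivative. If it is not convex, or not log-concave, we construct smooth concave data whose value function has bounded second derivatives that become discontinuous before maturity. When the squared marginal cost is not convex, as for the cost $\lambda^p/p$ with $1<p<3/2$, the example needs no private benefit.

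## 1 Introduction

A principal who cannot observe an agent's effort must base his pay on output. In continuous time this problem goes back to Holmström and Milgrom [9]. The methods of Sannikov [16] and Cvitanić et al. [6] turn it into a control problem whose state consists of $d$ outputs and the agent's continuation utility. Only $d$ Brownian motions drive these $d+1$ variables, and the control enters the volatility. The Hamilton–Jacobi–Bellman (HJB) equation is therefore fully nonlinear and degenerate at every point.

Kršek and Possamaï [11] expect no more than Sobolev regularity in general, and obtain optimal contracts by relaxation instead. For quadratic costs, classical solutions are constructed by Chen et al. [5] and Bovo et al. [1]. For separable nonquadratic costs, Qian and Qiao [15] prove $W^{2,1}_{\infty,loc}$ regularity. Their main hypotheses are that each marginal cost is convex and log-concave, with zero derivative at the origin.

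Two questions remain. Can the second derivatives really be discontinuous when the data are smooth and there is no state constraint or stopping decision? And do the hypotheses of [15] belong to the problem, or only to the proof?

We answer both questions in the model of [15], enlarged by a linear private benefit for the agent. For identical tasks with unit volatility and a smooth cost that is flat at zero, the value function is classical for all admissible data **if and only if** the marginal cost is convex and log-concave. The main work is the "only if" part. It gives a value function in $W^{2,1}_{\infty,loc}\setminus C^{2,1}$ for every such cost that violates either condition. If the squared marginal cost is not convex, the utilities and the liquidation function can be chosen to satisfy the assumptions of [15] exactly.

For uniformly elliptic or parabolic Bellman equations, the Evans–Krylov theorem makes the Hessian continuous. The counterexamples of Caffarelli and Stefanelli [4] and Fernández-Real [7] accordingly concern regularity above $C^2$. Our singularity is caused by degeneracy. A second control becomes optimal at an isolated interior point. A continuous Hessian would keep its influence from crossing the integral curves of the diffusion quickly, but a short use of that control shows that the influence does cross them.

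Several ingredients are borrowed. The integral curves serve as an approximate version of the invariant foliation of [5]. Commuting two constant-coefficient operators is a familiar device for two-operator Bellman equations; see Brézis and Evans [2] and Caffarelli et al. [3]. The "if" part starts from the concavity argument and effort bounds of [15]. It then identifies the Hessian through an auxiliary quadratic problem, as in Kramkov and Sîrbu [10]. Li and Yu [14] prove a related result for linear dynamics and uniformly convex costs with Lipschitz gradients, hypotheses that do not hold here.

Section 2 gives the model and the results. Section 3 constructs the data, and Section 4 proves that they produce a singularity. Section 5 concludes. The appendices contain the remaining proofs.

## 2 Model setup

### 2.1 Principal-agent problem

The output satisfies $dx=\lambda\,ds+\sigma\,dB$. Here $\lambda\in[0,\infty)^d$ is the effort, $B$ is a $d$-dimensional Brownian motion, and $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ is invertible. A terminal payment $\xi$ gives the agent and the principal, respectively,
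$$\mathbb E\Big[U_A(\xi)+\rho\cdot x(T)-\int_0^T\sum_i c_i(\lambda_i)\,ds\Big],\qquad \mathbb E\big[U_P(\ell(x(T))-\xi)\big].$$
The vector $\rho\in\mathbb R^d$ is the private benefit. Put $G=U_A^{-1}$. If the agent's terminal continuation utility is $y$, the principal receives
$$f(x,y)=U_P(\varphi),\qquad \varphi=\ell(x)-G(\eta),\qquad \eta=y-\rho\cdot x .$$

**Assumption 1.** Each $c_i$ belongs to $C^1[0,\infty)\cap C^3(0,\infty)$, with $c_i(0)=c_i'(0)=0$, $c_i''>0$ on $(0,\infty)$, and $c_i'(\infty)=\infty$.

We call $c_i$ *smooth* if it also belongs to $C^\infty(0,\infty)$.

**Assumption 2.** The functions $U_P,G,\ell$ are $C^2$, and for some $C_0$,
$$U_P\le0<U_P',\qquad 0\le -U_P''\le C_0U_P',\qquad C_0^{-1}\le G'\le C_0,\qquad 0\le G''\le C_0,$$
$$-C_0I\le D^2\ell\le0,\qquad C_0^{-1}\le \ell_{x_i}(x)+\rho_iG'(\eta)\le C_0\quad\text{for all }x,\eta,i.$$

We call $(U_P,G,\ell,\rho)$ the *data*. For $\rho=0$, Assumption 2 amounts to Assumptions 1, 3 and 4 of [15], without their Hölder condition. It implies that $f_y<0$, that $\log|f_y|$ is Lipschitz, and that
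$$C^{-1}|f_y|\le f_{x_i}\le C|f_y|,\qquad -C|f_y|\,I\le D^2f\le 0. \tag{1}$$
Throughout, $D$ denotes spatial derivatives, and $C$ is a constant that may change from line to line.

### 2.2 The associated control problem

We take the marginal costs $z_i=c_i'(\lambda_i)$ as controls, and write $\lambda_i(\cdot)=(c_i')^{-1}$ and $k_i=c_i\circ\lambda_i$. Since $k_i'(z)=z\lambda_i'(z)=(c_i'/c_i'')(\lambda_i(z))$,
$$c_i'\text{ is convex}\iff\lambda_i\text{ is concave},\qquad c_i'\text{ is log-concave}\iff k_i\text{ is convex}. \tag{2}$$
The state $\mathbf x=(x,y)$ evolves by
$$dx_i=\lambda_i(z_i)\,ds+\sigma_i\,dB_i,\qquad dy=\sum_i\big(k_i(z_i)\,ds+\sigma_iz_i\,dB_i\big).$$
A control is admissible if it is progressively measurable for the filtration of $B$, takes values in $[0,\infty)^d$, and makes $z_i,\lambda_i(z_i),k_i(z_i)$ square integrable. With $\tau$ the time to maturity, set
$$w(\mathbf x,\tau)=\sup_z\mathbb E\,f(\mathbf x(\tau)),\qquad \mathbf x(0)=\mathbf x .$$
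The HJB equation is
$$w_\tau=\sup_{z\ge0}\mathcal A^zw,\qquad \mathcal A^z=\sum_i\Big[\tfrac12\sigma_i^2(\partial_{x_i}+z_i\partial_y)^2+\lambda_i(z_i)\partial_{x_i}+k_i(z_i)\partial_y\Big], \tag{3}$$
with $w(\cdot,0)=f$. We write $\mathcal L^z=\mathcal A^z-\partial_\tau$. When a function is substituted for $z$, this is done after differentiating.

Let $w_K$ be the value over controls in a compact box $K$. We use the following standard facts [8, 12], which extend to rewards of exponential growth by truncation. The function $w_K$ is continuous and is a viscosity solution of (3) with the supremum taken over $K$. It satisfies the dynamic programming principle
$$w_K(\mathbf x,\tau)=\sup_z\mathbb E\,w_K(\mathbf x(\vartheta),\tau-\vartheta)$$
for stopping times $\vartheta\le\tau$, which may depend on the control. If $f$ is Lipschitz, uniformly continuous viscosity solutions are unique.

**Remark 1.** In [15], controls are adapted to the output. Bounded piecewise constant controls have this property, because $B$ can be recovered from the output interval by interval. In both theorems below, $w$ is shown to be the supremum over bounded controls, hence over piecewise constant ones. Thus, for $\rho=0$, $w(x,y,T-t)$ is the function $w^0(x,y,t)$ of [15].

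### 2.3 Main results

**Theorem 2.1.** *Let $d\ge1$, $\sigma=I$, and $c_1=\dots=c_d=c$, where $c$ is smooth and satisfies Assumption 1. Suppose that $c'$ is not convex, or is not log-concave. For every $T>0$ there are $C^\infty$ data satisfying Assumption 2, and a point $P^*=(\mathbf x^*,\tau^*)$ with $0<\tau^*<T$, such that:*

1. *the weak derivatives $w_\tau$, $Dw$ and $D^2w$ are bounded;*
2. *$w_{yy}$ has no continuous version on any neighborhood of $P^*$.*

*If $(c')^2$ is not convex, the data can be chosen with $\rho=0$.*

**Theorem 2.2.** *Let Assumptions 1 and 2 hold. Suppose that each $c_i'$ is convex and log-concave, with $c_i''(0+)=0$. Then $w\in C^{2,1}(\mathbb R^{d+1}\times[0,\infty))$, and (3) holds at every point.*

**Corollary 2.3.** *Let $T>0$ and $\sigma=I$, and let all tasks have the same smooth cost $c$, satisfying Assumption 1 and $c''(0+)=0$. Then $w\in C^{2,1}(\mathbb R^{d+1}\times(0,T))$ for all data satisfying Assumption 2 if and only if $c'$ is convex and log-concave.*

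**Remark 2.** Here are three examples.

- The cost $\lambda^p/p$ always gives a classical solution if $p>2$. It admits singular data if $1<p<2$, and admits them with $\rho=0$ if $1<p<3/2$.
- The marginal cost $c'=\lambda^2(1+\lambda)^{-7/4}$ meets every requirement of [15] except $c'''\ge0$. Its square grows like $\lambda^{1/2}$ and so is not convex. Deleting that one inequality from the hypotheses of [15] therefore already permits a singularity.
- The marginal cost $c'=\lambda^2+\lambda^6$ meets every requirement of [15] except log-concavity, since $(c'')^2-c'c'''=2\lambda^2(1-\lambda^4)(1-3\lambda^4)$. It admits singular data for some $\rho$.

Theorem 2.2 is proved in Appendix F. For Theorem 2.1 we use the following lemma.

**Lemma 1.** *Let $d=1$ and $\sigma=1$, let Assumptions 1 and 2 hold, and let $U_P'$ be bounded.*

1. *We have $w=\sup_n w_{[0,n]}$. The derivatives $w_\tau,Dw,D^2w$ are bounded in terms of $c$, $C_0$ and $\sup U_P'$.*
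2. *For every bounded control and stopping time $\vartheta\le\tau$, we have $w(\mathbf x,\tau)\ge\mathbb E\,w(\mathbf x(\vartheta),\tau-\vartheta)$.*
3. *Let $\mathcal D$ be relatively open in $\mathbb R^2\times(\tau_1,\tau_2]$. Let $\Psi$ be continuous on $\overline{\mathcal D}$, have bounded gradient, and obey Itô's formula. If $\mathcal L^z\Psi\le0$ in $\mathcal D$ for all $z\ge0$, and $w\le\Psi$ on the parabolic boundary, then $w\le\Psi$ in $\mathcal D$.*

## 3 Construction of the data

Until the last step of Section 4, we take $d=1$, $\sigma=1$ and $c$ smooth. Write $V_z=\partial_x+z\partial_y$ and $\Gamma=-U_P''/U_P'$. Direct differentiation gives
$$\mathcal A^zf=U_P'(\varphi)\Big[\tfrac12\ell''(x)+G'(\eta)\,Q(z)\Big],\qquad Q(z)=m\lambda(z)-k(z)-\frac\alpha2(z-\rho)^2-\frac\gamma2(z-m)^2, \tag{4}$$
where
$$m=\rho+\frac{\ell'(x)}{G'(\eta)},\qquad \alpha=\frac{G''(\eta)}{G'(\eta)},\qquad \gamma=\Gamma(\varphi)\,G'(\eta). \tag{5}$$
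Thus $Q$ is the surplus from effort, less the two parties' risk premia.

A maximizer $z$ of $Q$ on $[0,\infty)$ is *nondegenerate* if either $z>0$ and $Q''(z)<0$, or $z=0$ and $\limsup_{z'\downarrow0}(Q(z')-Q(0))/z'<0$. A *simple tie* is a choice of $\rho\in\mathbb R$ and $m,\alpha,\gamma>0$ for which $Q$ has exactly two maximizers, both nondegenerate.

**Lemma 2.** *If $c'$ is not convex or not log-concave, there is a simple tie. If $(c')^2$ is not convex, there is one with $\rho=0$.*

Fix a simple tie. We place it at the origin by requiring
$$\ell(0)=G(0)=0,\quad U_P'(0)=G'(0)=1,\quad \ell'(0)=m-\rho,\quad G''(0)=\alpha,\quad \Gamma(0)=\gamma. \tag{6}$$
Let $z_0,z_1$ be the maximizers, and let $I_0,I_1$ be small disjoint compact neighborhoods of them in $[0,\infty)$. Define
$$F_j[\phi]=\max_{z\in I_j}\mathcal A^z\phi,\qquad j=0,1.$$
When $(D\phi,D^2\phi)$ is near $(Df,D^2f)(0)$, the maximizer is unique, and both it and $F_j$ depend smoothly on $(D\phi,D^2\phi)$. For $z_j>0$ this is the implicit function theorem. For $z_j=0$, maximality forces $\lambda(z)=O(z)$, so the maximizer remains $0$.

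The next lemma arranges that the second control gains on the first as $\tau$ increases.

**Lemma 3.** *There are smooth germs of $\ell,G,\Gamma$ satisfying (6) and $\ell''(0)<0$, and a labeling of the maximizers with $z_0>0$, such that $h_0=F_1[f]-F_0[f]$ satisfies, at the origin,*
$$h_0=0,\qquad Dh_0=0,\qquad D^2h_0<0,\qquad (\mathcal A^{z_1}-\mathcal A^{z_0})F_0[f]>0. \tag{7}$$

We extend these germs so that the tie is the only one along an entire curve.

**Lemma 4.** *The germs extend to $C^\infty$ data satisfying Assumption 2, with $U_P'$ bounded and with $\ell,G$ affine near $\pm\infty$. Moreover, there is a smooth curve $y=y_0(x)$ through the origin, with $y_0'(0)=z_0$, along which:*

1. *for $x\ne0$, the slope $y_0'(x)$ is positive and is the unique, nondegenerate maximizer of $Q$;*
2. *$\Gamma(\varphi)>0$;*
3. *for large $\pm x$, we have $y_0'=m=m_\pm\neq\rho$ with constants $m_\pm$, so that $\varphi$ is constant there.*

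## 4 Formation of the singularity

We first move the tie to a positive time. Take $\chi\in C_c^\infty$, supported where $G''>0$, with $\chi(0)=\chi'(0)=0$ and $\chi''(0)=\pm1$. Replace $G$ by $G+\varepsilon\chi$, and call the new reward $f_\varepsilon$. Assumption 2 persists for small $\varepsilon$.

At the origin only $\alpha$ changes in (5), and $\partial_\alpha(Q(z_1)-Q(z_0))\ne0$ by Step 4 of Appendix C. Choose the sign of $\chi''(0)$ so that $(F_1-F_0)[f_\varepsilon](0)$ has negative derivative at $\varepsilon=0$. From now on, $w$ is the value function for $f_\varepsilon$.

The next proposition solves the HJB equation near the curve while ignoring the second control.

**Proposition 1.** *There are a strip $\Sigma=\{|y-y_0(x)|\le r_0\}$, a closed disc $\mathcal O\subset\Sigma$ centered at the origin, and constants $a,\tau_0,C>0$ such that the following holds for all small $\varepsilon>0$.*

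**(a)** *There are functions $v$ and $\zeta>0$ on $\Sigma\times[0,\tau_0]$ with $v(\cdot,0)=f_\varepsilon$ and $\mathcal L^\zeta v=0$. The $C^3$ norms of $v,v_\tau,Dv,D^2v,\zeta$ in $(x,y,\tau)$ are at most $C$.*

**(b)** *There is a $C^2$ function $\pi$ on $\mathbb R^2\times[0,\tau_0]$, vanishing at the origin, whose first and second derivatives are bounded by $C$. It satisfies $\pi_y\ge C^{-1}$. The set $\{|\pi|\le4a\}$ lies in $\Sigma\times[0,\tau_0]$, and $V_\zeta\pi=0$ there.*

**(c)** *On $\mathcal O\times[0,\tau_0]$, the function $h=F_1[v]-v_\tau$ satisfies $h_\tau\ge C^{-1}$ and $D^2h\le-C^{-1}I$. There is a point $P^*=(\mathbf x^*,\tau^*)$, with $\tau^*>0$ and $|P^*|\le C\varepsilon$, at which $h=0$ and $Dh=0$.*

**(d)** *If $\mathbf x\in\mathcal O$ and $z\in I_1$, then $\mathcal L^zv\le h$. For all other $\mathbf x\in\Sigma$ and $z\ge0$,*
$$\mathcal L^zv\le-C^{-1}g(z),\qquad g(z):=\min\{(z-\zeta)^2,1\}\,\big(1+z^2+k(z)\big).$$

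**Proof of Theorem 2.1.** Part 1 follows from Lemma 1. We prove part 2 in five steps, and treat $d>1$ in a sixth.

**Step 1: Barriers.** Say that *the gap is at least $\theta$* at a point if $\mathcal L^zv\le-\theta g(z)$ there for all $z\ge0$. By (d), the gap has a positive lower bound on a set whenever $h$ is bounded above by a negative constant on the part of that set over $\mathcal O$.

Let $\Lambda$ bound $|\mathcal L^z\pi|$ for $|z-\zeta|\le1$. Given $b_-<b_+$, put
$$\mathsf d=\operatorname{dist}\big(\pi,\ [\,b_-+\Lambda\tau,\ b_+-\Lambda\tau\,]\big),$$
for those $\tau$ at which this interval has positive length. Itô's formula applies to $\mathsf d^2$, because $s\mapsto s_+^2$ has a Lipschitz derivative. Since $V_z\pi=(z-\zeta)\pi_y$,
$$\mathcal L^z\mathsf d^2\le\mathbf 1_{\{\mathsf d>0\}}(z-\zeta)^2\pi_y^2+2\mathsf d\,\big(|\mathcal L^z\pi|-\Lambda\big).$$
The last term is nonpositive for $|z-\zeta|\le1$. For other $z$ we use $|\mathcal L^z\pi|\le C(1+z^2+k(z))$. On the bounded ranges of $\mathsf d$ used below, this gives
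$$\mathcal L^z\mathsf d^2\le C_1\,g(z)\,\mathbf 1_{\{\mathsf d>0\}}. \tag{8}$$
Hence $v+A\mathsf d^2$ is a supersolution if the gap is at least $C_1A$ where $\mathsf d>0$, and at least $0$ elsewhere.

**Step 2: The functions $w$ and $v$ agree up to time $\tau^*$.** Decrease $\tau_0$ so that $\Lambda\tau_0\le a$. Under the Lipschitz feedback $\zeta$, the process $\pi$ has no martingale part and has drift at most $\Lambda$ in absolute value. A path starting in $\{|\pi|\le3a\}$ therefore stays in $\{|\pi|\le4a\}$, and $v$ is a martingale along it. Thus
$$u:=w-v\ge0\quad\text{on }\{|\pi|\le3a\}. \tag{9}$$

For $\tau\le\tau^*$, (c) gives $h\le-C^{-1}|\mathbf x-\mathbf x^*|^2$. The gap is then nonnegative everywhere. On $\{|\pi|\ge a\}$ it is at least $C_1A$, for some $A>0$ independent of small $\varepsilon$. Take $b_\pm=\pm2a$. On $\{|\pi|=3a\}$ we have $u\le C\tau^*\le Aa^2\le A\mathsf d^2$ if $\varepsilon$ is small. Lemma 1(3) gives $u\le A\mathsf d^2$ inside, so
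$$u=0\quad\text{on }\{|\pi|\le a,\ \tau\le\tau^*\}.$$

Fix such an $\varepsilon$, with $\tau^*<\min\{T,\tau_0\}$ and $|\pi(P^*)|<a/2$. Subtract constants from $x,\pi,\tau$ so that all three vanish at $P^*$. In these coordinates, for small $\tau\ge0$,
$$C^{-1}\tau-C(x^2+\pi^2)\le h\le C\tau-C^{-1}(x^2+\pi^2). \tag{10}$$

Suppose, for a contradiction, that $w_{yy}$ is continuous near $P^*$. Choose $r<a/2$ so that $u_{yy}$ is continuous on $\{|x|,|\pi|\le r,\ 0\le\tau\le r\}$. We now work in $\{|\pi|\le r,\ \tau\ge0\}$, where $u\ge0$ and $u(\cdot,0)=0$.

**Step 3: A tie with nonzero gradient.** For small $\delta>0$, define $\mathsf d$ using $b_-=\delta$ and $b_+=2\delta$. By (10), there is a first time $\tau_\delta\in(0,C\delta^2]$ at which $h$ vanishes somewhere on $\{\mathsf d=0\}$. Let $P_\delta$ be such a point. Its spatial distance from $P^*$ lies between $C^{-1}\delta$ and $C\delta$. By (c),
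$$|Dh(P_\delta)|\ge C^{-1}\delta-C\delta^2>0 .$$

At time $\tau_\delta$, we have $h\le0$ on the level curve of $\pi$ through $P_\delta$. Hence $V_\zeta h(P_\delta)=0$. Let $\hat z\in I_1$ attain $F_1[v]$ at $P_\delta$, and put $H=\mathcal L^{\hat z}v$. Then $H\le h$, with equality at $P_\delta$, so their gradients agree there. Since $\hat z\ne\zeta$, the vectors $V_{\hat z}$ and $V_\zeta$ are independent. Therefore
$$H(P_\delta)=0,\qquad V_{\hat z}H(P_\delta)\ne0. \tag{11}$$

**Step 4: Continuity of $w_{yy}$ forces $u(P_\delta)=0$.** Let $\tau_1\in[0,\tau_\delta]$ be maximal such that $u=0$ on $\{\mathsf d=0,\ \tau\le\tau_1\}$. Suppose that $\tau_1<\tau_\delta$. We first show that
$$u=o(\mathsf d^2)\quad\text{as }\mathsf d\to0,\quad\text{uniformly for }x\in\mathbb R,\ \tau\le\tau_1. \tag{12}$$

For $|x|\le r$ and $\tau\le\tau_1$, the functions $u,u_y,u_{yy}$ vanish on $\{\mathsf d=0\}$. Taylor's formula in $y$ gives
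$$\omega(e):=\sup\{u/\mathsf d^2:\ |x|\le r,\ 0<\mathsf d\le e,\ \tau\le\tau_1\}\longrightarrow0\quad\text{as }e\downarrow0 .$$

On $\{|x|\ge r,\ \tau\le\tau_\delta\}$, (10) shows that the gap is at least $5C_1A$, for some $A>0$ independent of small $\delta$. For small $\delta$, the inequality $u\le A\mathsf d^2$ holds on the parabolic boundary of $\{|x|>r,\ |\pi|<r,\ 0<\tau\le\tau_1\}$:

- At $\tau=0$, we have $u=0$.
- On $|x|=r$, it follows from Taylor's formula, since $u_{yy}\to0$ uniformly there as $\tau\to0$.
- On $|\pi|=r$, we have $u\le C\delta^2$ and $\mathsf d\ge r/2$.

By Lemma 1(3), $u\le A\mathsf d^2$ throughout that region.

Now take $e$ so small that $\omega(e)\le A$, and compare $u$ on $\{|x|>r,\ \mathsf d<e,\ 0<\tau\le\tau_1\}$ with
$$\omega(e)\,\mathsf d^2+4A\,(\mathsf d-e/2)_+^2 .$$
This function dominates $u$ on the parabolic boundary. The function $(\mathsf d-e/2)_+$ is the distance to an enlarged interval, so (8) applies to it as well. The two coefficients add up to at most $5A$, and Lemma 1(3) applies again. We obtain $u\le\omega(e)\mathsf d^2$ for $\mathsf d\le e/2$, which proves (12).

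Since $\tau_1<\tau_\delta$, the function $h$ is negative on the compact part of $\{\mathsf d=0,\ \tau=\tau_1\}$ over $\mathcal O$. So there are $A',e'>0$ such that the gap is at least $C_1A'$ on $\{\mathsf d\le e',\ \tau_1\le\tau\le\tau_1+e'\}$. By (12), we may decrease $e'$ so that $u\le\frac12A'\mathsf d^2$ on $\{\mathsf d\le e',\ \tau=\tau_1\}$.

As $u$ is Lipschitz, the bound $u\le A'\mathsf d^2$ persists on $\{\mathsf d=e'\}$ for a short time after $\tau_1$, uniformly in $x$. Lemma 1(3) extends it to $\{\mathsf d\le e'\}$. With (9), this gives $u=0$ on $\{\mathsf d=0\}$ beyond $\tau_1$, contrary to maximality. Hence $\tau_1=\tau_\delta$ and $u(P_\delta)=0$.

**Step 5: The second control gives $u(P_\delta)>0$.** Start at $P_\delta$ and use the constant control $\hat z$. By (11), along the path,
$$H=\kappa B_s+O(s+B_s^2),\qquad \kappa=V_{\hat z}H(P_\delta)\ne0 .$$
By the symmetry of $B$, we may assume $\kappa>0$. For small $e>0$, let $\vartheta$ be the minimum of $e$ and the exit time of $B$ from $(-e,2e)$. That exit time exceeds $e$ with probability tending to zero, so
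$$\mathbb E\int_0^\vartheta B_s\,ds=\tfrac13\mathbb E B_\vartheta^3=\tfrac23e^3+o(e^3),\qquad \mathbb E\int_0^\vartheta(s+B_s^2)\,ds=O(e^4).$$
Lemma 1(2), Itô's formula for $v$, and (9) give
$$u(P_\delta)\ge\mathbb E\int_0^\vartheta H\,ds=\tfrac23\kappa e^3+o(e^3)>0 .$$
This contradicts Step 4 and proves the theorem for $d=1$. The value of $\rho$ is the one supplied by Lemma 2.

**Step 6: Higher dimensions.** Keep $U_P$ and $G$, and use $\ell(x_1+\dots+x_d)$ and $(\rho,\dots,\rho)$. These data satisfy Assumption 2. On functions of $(x_1+\dots+x_d,y)$, the Hamiltonian over $[0,n]^d$ is $d$ times the one-dimensional Hamiltonian over $[0,n]$. By uniqueness of viscosity solutions, the restricted value is $w_{[0,n]}(x_1+\dots+x_d,\,y,\,d\tau)$. Truncating controls as in Appendix A, the unrestricted value is $w(x_1+\dots+x_d,\,y,\,d\tau)$. Both conclusions follow. $\square$

## 5 Conclusion

Under the cost conditions of [15], the value function is classical. For identical smooth costs and unit volatility, the failure of either convexity or log-concavity of the marginal cost allows a value function in $W^{2,1}_{\infty,loc}\setminus C^{2,1}$, for a suitable private benefit.

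Without a private benefit, our example requires a nonconvex squared marginal cost. We do not determine the exact threshold in that case; in particular, the power costs with $3/2\le p<2$ remain open for $\rho=0$. Theorem 2.2 also leaves aside costs with $c_i''(0+)>0$.

# Appendices

## A Proof of Lemma 1

By (1), $Df$ and $D^2f$ are bounded. The terminal states for the controls $z\wedge n$ converge in $L^2$ to the terminal state for $z$. Hence $w_{[0,n]}\uparrow w$. Part 2 follows from the dynamic programming principle for $w_{[0,n]}$ by monotone convergence. For part 3, apply that principle at the exit time from $\mathcal D$, use $w_{[0,n]}\le w\le\Psi$ there, and apply Itô's formula to $\Psi$. Then let $n\to\infty$.

The derivative bounds follow by a classical argument; see [12, Chapter 4]. As a supremum of averages of translates of $f$, the function $w$ is Lipschitz in $\mathbf x$ and satisfies $D^2w\ge-CI$.

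By (4), $\mathcal A^zf\le C$ for all $z$, and $\mathcal A^0f\ge-C$. Applying Itô's formula to $f$ on $[\tau,\tau+s]$ gives $|w(\mathbf x,\tau+s)-w(\mathbf x,\tau)|\le Cs$.

Part 2 with constant controls gives $\mathcal L^zw\le0$ in distributions. Thus $V_0^2w\le C$ and $V_1^2w\le C$. The nonnegative matrix-valued measure $D^2w+CI$ is bounded in two independent directions, and so it is bounded. $\square$

## B Proof of Lemma 2

Up to an additive constant,
$$Q(z)=J(z)+\beta z-\tfrac12\Pi z^2,\qquad J=m\lambda-k,\quad \beta=\alpha\rho+\gamma m,\quad \Pi=\alpha+\gamma .$$
Since $J'(z)=\lambda'(z)(m-z)$, the function $J$ increases on $[0,m]$ and decreases afterwards.

For fixed $m$, only countably many $(\beta,\Pi)$ with $\Pi>0$ give three or more maximizers. Indeed, $\max Q$ is convex in $(\beta,\Pi)$, and three maximizers give three noncollinear subgradients $(z,-z^2/2)$. Subdifferentials at different points have disjoint interiors, which proves the claim. Also, a degenerate positive maximizer satisfies
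$$J'''(z)=0,\qquad \Pi=J''(z),\qquad \beta=zJ''(z)-J'(z). \tag{13}$$

**The general case.** By (2), there are $m,z_*>0$ with $J''(z_*)>0$. Take $m$ large if $\lambda''(z_*)>0$, and small if $k''(z_*)<0$. Fix $\Pi\in(0,J''(z_*))$, so that $z_*$ is never a maximizer. The sets of $\beta$ for which $Q$ has a maximizer below $z_*$, respectively above $z_*$, are closed and nonempty, and they cover $\mathbb R$. They therefore intersect, which gives a tie.

For almost every such $\Pi$, the tie is simple. We exclude the countably many values that allow three maximizers. We also exclude the critical values of $J''$, a null set by Sard's theorem; this rules out (13). Finally, $0$ can be a degenerate maximizer only when $\beta=-\limsup_{z\downarrow0}J(z)/z$. For this $\beta$, it can tie with a positive maximizer for at most one $\Pi$. Now set $\alpha=\gamma=\Pi/2$ and solve for $\rho$.

**The case $\rho=0$.** The derivative of $(c')^2$ at $\lambda(z)$ is $2z/\lambda'(z)$. If $(c')^2$ is not convex, then $z_*\lambda''(z_*)>\lambda'(z_*)$ for some $z_*>0$. Choose $m>z_*$ so large that $z_*J''(z_*)>J'(z_*)$, and fix
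$$0<\beta<z_*J''(z_*)-J'(z_*).$$
Then $0$ is never a maximizer. Neither is $z_*$, because $Q'(z_*)=0$ implies $Q''(z_*)>0$.

For $\Pi=\beta/m$, the only maximizer is $m$. For large $\Pi$, all maximizers lie below $z_*$. So there is a tie at some $\Pi>\beta/m$. In (13), $\beta$ is a critical value of $zJ''-J'$. The tie is therefore simple for almost every $\beta$. Set $\gamma=\beta/m$, $\alpha=\Pi-\gamma$ and $\rho=0$. $\square$

## C Proof of Lemma 3

**Step 1: Position of the maximizers.** Put $M=m-\rho$. It is nonzero, since otherwise $m$ would be the only maximizer. Write $z=\rho+Ms$ and $\mu=\lambda'+\gamma$, so that
$$Q'(z)=\mu(z)(m-z)-\alpha(z-\rho).$$
Denote the maximizers by $z_\pm=\rho+Ms_\pm$ with $s_-<s_+$, and define $\mu_\pm=\alpha s_\pm/(1-s_\pm)$.

At a positive maximizer, $Q'=0$ gives $s_\pm\in(0,1)$ and $\mu(z_\pm)=\mu_\pm$. If $0$ is a maximizer, then $\alpha\rho+\gamma m\le0$. In that case $\rho<0$, $z_-=0$, $s_-\in(0,1)$ and $\mu_-=-\alpha\rho/m\ge\gamma$. In all cases,
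$$0<s_-<s_+<1,\qquad \gamma\le\mu_-<\mu_+ .$$

Let $\bar s=(s_-+s_+)/2$ and $\nu=(s_+-s_-)/2$. Let $\bar\mu$ be the mean of $\mu$ between $z_-$ and $z_+$. We have
$$\mu(z)=\frac{Q'(z)}{m-z}+\frac{\alpha s}{1-s}.$$
After integration by parts, the mean of the first term equals the mean of $(\max Q-Q)/(m-z)^2$, which is nonnegative. Jensen's inequality for the second term gives
$$\bar\mu\ge\frac{\alpha\bar s}{1-\bar s}. \tag{14}$$

**Step 2: First derivatives.** For a parameter $t>0$, choose
$$\ell''(0)=-M^2t,\qquad \Gamma'(0)=\frac{\bar\mu t}{1-\bar s},\qquad \Big(\frac{G''}{G'}\Big)'(0)=\frac{(1-\bar s)\gamma\alpha-\bar\mu(t+\alpha)}{\bar s}.$$
Through (5), the parameters of $Q$ are functions of $(x,y)$. At the origin,
$$V_zm=-M^2(t+\alpha s),\qquad V_z\alpha=Ms\,(G''/G')',\qquad V_z\gamma=M\big((1-s)\Gamma'+s\gamma\alpha\big).$$
For fixed $z'=\rho+Ms'>0$, we have $V_z[Q'(z')]=\mu(z')V_zm+M(1-s')V_z\gamma-Ms'V_z\alpha$. Substitution gives
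$$-\frac{V_z[Q'(z')]}{M^2}=t\Big[\mu(z')-\bar\mu-\bar\mu\,\frac{(s-\bar s)(s'-\bar s)}{\bar s(1-\bar s)}\Big]+\alpha s\Big[\mu(z')-\gamma-(\bar\mu-\gamma)\frac{s'}{\bar s}\Big]. \tag{15}$$
Both brackets have mean zero as $z'$ runs between $z_-$ and $z_+$. Thus $V_z[Q(z_+)-Q(z_-)]=0$ for every $z$. By the envelope theorem, $Dh_0(0)=0$.

**Step 3: The two controls respond differently.** Define
$$N_\pm=-M^2\big(tA_\pm+\alpha s_-s_+\tilde A_\pm\big),\qquad A_\pm=\mu_\pm-\bar\mu+\frac{\bar\mu\nu^2}{\bar s(1-\bar s)},\qquad \tilde A_\pm=\frac{\mu_\pm-\gamma}{s_\pm}-\frac{\bar\mu-\gamma}{\bar s}.$$
By (15), $N_\pm=V_{z_\mp}[Q'(z_\pm)]$ whenever $z_\pm>0$. We claim that the vectors $A$ and $\tilde A$ are linearly independent.

Put $\omega_\pm=1-\gamma/\mu_\pm$, so that $0\le\omega_-<\omega_+$ and $(\mu_\pm-\gamma)/s_\pm=\alpha\omega_\pm/(1-s_\pm)$. Then $A_+>A_-$ and $\tilde A_+>\tilde A_-$. If the vectors were dependent, one would be a positive multiple of the other.

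Define $\theta\in\mathbb R$ by $\bar\mu=(1-\theta)\mu_-+\theta\mu_+$. Inequality (14) is equivalent to $(1-\theta)/(1-s_-)\le\theta/(1-s_+)$, and in particular $\theta>0$. Consequently,
$$(1-\theta)A_-+\theta A_+=\frac{\bar\mu\nu^2}{\bar s(1-\bar s)}>0,\qquad (1-\theta)\tilde A_-+\theta\tilde A_+=\frac{\alpha\nu}{\bar s}\Big[\frac{(1-\theta)\omega_-}{1-s_-}-\frac{\theta\omega_+}{1-s_+}\Big]\le0 .$$
This proves the claim.

Let $S_\pm=N_\pm^2/|Q''(z_\pm)|$, with the convention $S_-=0$ if $z_-=0$. By the claim, the polynomial $S_+-S_-$ in $t$ is not identically zero. Fix $t>0$ at which it does not vanish. Label the maximizers $z_0,z_1$ so that $S_0>S_1$. Then $z_0>0$.

**Step 4: Second derivatives.** Put $E_j=F_j[f]-\mathcal A^{z_j}f$. Near the origin, $E_j=0$ if $z_j=0$. Otherwise,
$$E_j=\frac{Q'(z_j)^2}{2|Q''(z_j)|}+O(|\mathbf x|^3).$$
The operators $\mathcal A^{z_0}$ and $\mathcal A^{z_1}$ commute. Hence, at the origin,
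$$(\mathcal A^{z_1}-\mathcal A^{z_0})F_0[f]=\mathcal A^{z_0}h_0+\mathcal A^{z_1}E_0-\mathcal A^{z_0}E_1=\tfrac12\big(V_{z_0}^2h_0+S_0-S_1\big). \tag{16}$$

The derivatives of $Q(z_+)-Q(z_-)$ in $m,\alpha,\gamma$ are $z_+-z_-$ times $\bar\mu$, $-M\bar s$ and $M(1-\bar s)$, respectively. All are nonzero. By (5), varying $\ell'''(0)$, $G''''(0)$ and $\Gamma''(0)$ therefore adds to $D^2h_0(0)$ an arbitrary combination of $dx^2$, $d\eta^2$ and $d\varphi^2$, without affecting Steps 1–3.

These three covectors are pairwise independent because $M\ne0$. Their squares thus span all quadratic forms on $\mathbb R^2$. We choose $D^2h_0(0)$ negative definite and so small that (16) is positive. $\square$

## D Proof of Lemma 4

Let $\mathcal S$ be the set of $(m,\alpha,\gamma)$, with $m,\gamma>0$ and $\alpha\ge0$, for which $Q$ has a unique maximizer $Z$ that is positive and nondegenerate. This set is relatively open, and $Z$ is smooth on it. When $m\ne\rho$, the first-order condition puts $Z$ strictly between $\rho$ and $m$ if $\alpha>0$. It gives $Z=m$ if $\alpha=0$.

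Near the origin, let $y_0$ be the integral curve whose slope is the maximizer in $F_0[f]$. By (7), the parameters (5) along it lie in $\mathcal S$ for $0<|x|\le x_0$, if $x_0$ is small. We describe the extension beyond $x_0$; the other side is treated in the same way.

**A path to $\alpha=0$.** Start from the parameters at $x_0$, and write $Z=\rho+(m-\rho)s$. Replace $(\alpha,\gamma)$ by $(\alpha+\theta(1-s),\gamma+\theta s)$, with $\theta$ increasing from $0$ to a large value. This subtracts $\theta(z-Z)^2/2$ from $Q$, up to a constant, so we stay in $\mathcal S$.

Then lower $\alpha$ to $0$. On this second segment,
$$Q=m\lambda-k-\tfrac12(\alpha+\gamma)(z-z_c)^2+\text{const},$$
where $z_c$ stays in a compact subset of $(0,\infty)$ independent of large $\theta$. Since $m\lambda-k$ is bounded above and $\gamma$ is large, all maximizers are near $z_c$, where $Q''<0$. So this segment also lies in $\mathcal S$.

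**Following the path.** Continue $\ell''$, and the values $\hat\alpha(x),\hat\Gamma(x)$ of $\alpha,\Gamma$ along the curve, smoothly beyond $x_0$. For a small $e>0$, we arrange that:

- $\ell''\le0$ is bounded independently of $e$ and vanishes for $x\ge x_0+e$;
- $\hat\alpha$ is positive for $x<x_0+e$ and vanishes afterwards;
- $\hat\Gamma$ is positive, and is constant for $x\ge x_0+e/2$;
- $(\hat\alpha,\hat\Gamma\,G'(\eta(x_0)))$ stays close to the path above.

Let $\hat G$ stand for the value of $G'$ along the curve, and solve
$$y_0'=Z\big(\rho+\ell'/\hat G,\ \hat\alpha,\ \hat\Gamma\hat G\big),\qquad \hat G'=\hat\alpha\hat G\,(y_0'-\rho),\qquad \varphi'=\ell'-\hat G\,(y_0'-\rho).$$
The quantities $\ell'$ and $\hat G$ change by $O(e)$. For small $e$, the parameters therefore stay in $\mathcal S$ and the solution is global.

By the location of $Z$, the map $x\mapsto\eta=y_0(x)-\rho x$ is a diffeomorphism of $\mathbb R$, and $\varphi'\ne0$ wherever $\hat\alpha>0$. Thus $G'(\eta(x))=\hat G(x)$ and $\Gamma(\varphi(x))=\hat\Gamma(x)$ define smooth functions, with $G''/G'=\hat\alpha$ along the curve.

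This defines $\Gamma$ on a compact interval, and it is constant near the endpoints. Extend it smoothly and nonnegatively, with value $0$ near $-\infty$ and $1$ near $+\infty$. Define $U_P$ by $U_P'(r)=\exp(-\int_0^r\Gamma)$ and $U_P(+\infty)=0$.

For small $x_0$ and $e$, the functions $G'$ and $\ell'$ are uniformly close to $1$ and $m-\rho$, where $m$ is its value at the tie. Hence $\ell'+\rho G'$ is uniformly close to $m>0$. Assumption 2 and the stated properties follow. $\square$

## E Proof of Proposition 1

**Step 1: An equation on the whole plane.** Write $f_\varepsilon=U_P(\varphi_\varepsilon)$, and let $G'_\pm$ be the values of $G'$ at the two ends of the curve. Set
$$\bar v=U_P(\varphi_\varepsilon+\tau b(x)),$$
where $b$ is smooth and equals $G'_\pm\,(m_\pm\lambda(m_\pm)-k(m_\pm))$ for large $\pm x$. By the calculation in (4), there is an $L$ such that $\max_z\mathcal L^z\bar v=0$ near the curve for $|x|\ge L$. The maximum is attained at $z=y_0'(x)$.

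Choose $\chi_0\in C_c^\infty(\mathbb R)$ with $|\chi_0|\le2r_0$ and $\chi_0(s)=s$ for $|s|\le r_0$. Define
$$q(x,y,\tau,z)=(\mathcal L^z\bar v)\big(x,\ y_0(x)+\chi_0(y-y_0(x)),\ \tau\big),\qquad \Phi[\psi]=\max_{|z-y_0'(x)|\le r_1}\{\mathcal A^z\psi+q\}.$$
Take $r_1$ small, and then $r_0$ small. For small $\tau,\varepsilon,D\psi,D^2\psi$, the expression in braces is uniformly concave in $z$ and has an interior maximizer $\zeta$. Both $\Phi$ and $\zeta$ are then smooth functions of $(x,y,\tau,\varepsilon,D\psi,D^2\psi)$, with bounded derivatives. Moreover,
$$\Phi=0\ \text{ and }\ \zeta=y_0'\qquad\text{when }|x|\ge L,\ D\psi=0,\ D^2\psi=0. \tag{17}$$

**Step 2: Short-time existence.** For $0<\nu<1$, consider
$$\psi_\tau=\Phi[\psi]+\nu\Delta\psi,\qquad \psi(\cdot,0)=0 .$$
This is a uniformly parabolic Bellman equation whose coefficients and free term are bounded with all their derivatives. It has a solution with finite $C^{2+\theta,1+\theta/2}$ norm on the whole plane, for some $\theta>0$ [13, Section 6.4]. While $D\psi$ and $D^2\psi$ are small, the equation is smooth, and Schauder estimates bound all higher derivatives for fixed $\nu$.

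We obtain bounds independent of $\nu$ by Bernstein's method. Let $\mathcal N=\sum_{|\iota|\le10}(D^\iota\psi)^2$ and $\mathcal P=\partial_\tau-\mathcal A^\zeta-\nu\Delta$. We work up to the first time at which $\sup\mathcal N$ reaches a fixed small constant.

The derivative of $\Phi$ in $D^2\psi$ is $\frac12(1,\zeta)\otimes(1,\zeta)$. For $|\iota|=10$, differentiating the equation therefore gives
$$\mathcal PD^\iota\psi=\sum_j\iota_j\,(\partial_j\zeta)\,V_\zeta\,\partial_yD^{\iota-e_j}\psi+R_\iota,$$
where $R_\iota$ involves only derivatives of $\psi$ of order at most $10$. For $|\iota|<10$, the whole right-hand side is such a remainder. By (17), $|R_\iota|\le C(\mathcal N^{1/2}+\mathbf 1_{\{|x|\le L\}})$. Also $|D\zeta|\le C$.

Since $\mathcal P(\phi^2)\le2\phi\,\mathcal P\phi-(V_\zeta\phi)^2$, the terms of order $11$ are absorbed by Young's inequality. We get
$$\mathcal P\mathcal N\le C\big(\mathcal N+\mathbf 1_{\{|x|\le L\}}\big).$$
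The maximum principle yields $\mathcal N\le C\tau e^{C\tau}/\cosh^2x$, with $C$ independent of $\nu$ and $\varepsilon$. So $\mathcal N$ stays small on a fixed interval $[0,\tau_0]$.

Letting $\nu\to0$ along a subsequence gives a solution of $\psi_\tau=\Phi[\psi]$. The equation and (17) then give
$$|\partial_\tau^jD^\iota\psi|\le C/\cosh x\qquad\text{for }2j+|\iota|\le10 .$$
On $\Sigma$ we have $q=\mathcal L^z\bar v$, so $v=\bar v+\psi$ satisfies (a).

**Step 3: Proof of (b).** The function $\zeta$ is defined on the whole plane. By (17), its first and second derivatives in $(x,y,\tau)$ are bounded by $C/\cosh x$, and
$$|\zeta(x,y_0(x),\tau)-y_0'(x)|\le C(\tau+\varepsilon)/\cosh x .$$
Solve $\partial_xY=\zeta(x,Y,\tau)$ with $Y(0,\pi,\tau)=\pi$. Since $1/\cosh x$ is integrable, Gronwall's lemma bounds the first and second derivatives of $Y$ uniformly in $x$. It also gives
$$Y_\pi\ge C^{-1},\qquad |Y-y_0(x)|\le C(|\pi|+\tau+\varepsilon).$$
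Define $\pi(x,y,\tau)$ by $y=Y(x,\pi,\tau)$. Then (b) holds for small $a$ and $\tau_0$.

**Step 4: Proof of (c) and (d).** Near the origin, $v_\tau=F_0[v]$, so $h=F_1[v]-F_0[v]$. At the origin with $\tau=\varepsilon=0$, the envelope theorem and (7) give
$$h_\tau=(\mathcal A^{z_1}-\mathcal A^{z_0})F_0[f]>0,\qquad D^2h<0 .$$
At $\tau=0$, both $h$ and $h_\tau$ are smooth in $(\mathbf x,\varepsilon)$. By the uniform $C^3$ bounds, these inequalities hold uniformly on $\mathcal O\times[0,\tau_0]$ when $\mathcal O$, $\tau_0$ and $\varepsilon$ are small.

The maximum of $h(\cdot,\tau)$ over $\mathcal O$ is attained within $O(\tau+\varepsilon)$ of the origin. At $\tau=0$ it equals $-\kappa\varepsilon+O(\varepsilon^2)$, where $\kappa>0$ by the choice of $\chi$. It increases in $\tau$ at rate at least $C^{-1}$. It therefore vanishes at some $\tau^*\in(0,C\varepsilon]$, which proves (c).

For (d), first let $\tau=\varepsilon=0$. If $r_0$ was chosen small, then (7) and Lemma 4 show that $\zeta$ is the unique, nondegenerate global maximizer at every point of $\Sigma$ except the origin. At the origin, the only other maximizer is $z_1$.

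The pairs $(Df,D^2f)$ over $\Sigma$ form a compact set, and $f_y,f_{yy}\le-C^{-1}$ there because $\Gamma>0$. Since $\lambda(z)=o(k(z))$ as $z\to\infty$, the bound in (d) holds for large $z$. It holds near $z=\zeta$ by uniform concavity, and for the remaining $z$ by compactness. All three estimates persist under small uniform changes of the first and second derivatives. They therefore hold for $v$ once $\tau_0$ and $\varepsilon$ are small. $\square$

## F Proof of Theorem 2.2

**Step 1: Reduction to a compact set of controls.** This step adapts Lemma 2 and Proposition 1 of [15]. Fix a compact box $K\subset(0,\infty)^d$. By (2), the terminal output is concave, and the terminal continuation utility convex, in the initial state and the control. By (1), the payoff is jointly concave. It is also $L^2$-continuous on $K$-valued controls. Hence an optimal control exists, and $w_K$ is concave in $\mathbf x$.

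If $\mathbf x^*(\tau)$ is an optimal terminal state from $\mathbf x$, then $e\mapsto\mathbb Ef(\mathbf x^*(\tau)+e)$ touches $w_K(\mathbf x+e,\tau)$ from below at $e=0$. It follows that $w_K$ is locally $C^{1,1}$ in $\mathbf x$, with $Dw_K=\mathbb E\,Df(\mathbf x^*(\tau))$. Writing $W=-\partial_yw_K>0$, we get from (1)
$$C^{-1}W\le\partial_{x_i}w_K\le CW,\qquad -CW\,I\le D^2w_K\le0\quad\text{a.e.},$$
with $C$ independent of $K$. Itô's formula for $f$ shows that $w_K$ is locally Lipschitz in $\tau$. Thus $w_K\in W^{2,1}_{\infty,loc}$, and its HJB equation holds almost everywhere.

At almost every point,
$$\partial_{z_i}\mathcal A^zw_K=\sigma_i^2\big(\partial_{x_iy}w_K+z_i\partial_{yy}w_K\big)+\lambda_i'(z_i)\big(\partial_{x_i}w_K-z_iW\big).$$
This is positive for small $z_i$, because $\lambda_i'(0+)=\infty$. Since $(\partial_{x_iy}w_K)^2\le CW|\partial_{yy}w_K|$, the first term is at most $CW/z_i$. For large $z_i$, the second term is at most $-\frac12k_i'(z_i)W\le-\frac12k_i'(1)W$, so the sum is negative. Both thresholds are independent of $K$.

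Fix a box $K$ containing these thresholds. Then $\mathcal L^zw_K\le0$ almost everywhere for all $z\ge0$. Mollification and Itô's formula show that $w_K$ dominates the payoff of every bounded control.

**Step 2: An exact formula for the loss.** Let $z^*$ be an optimal $K$-valued control at $(\mathbf x,\tau)$. Write
$$(a_s,-b_s)=\mathbb E\big[Df(\mathbf x^*(\tau))\mid\mathcal F_s\big],\qquad db_s=\beta_s\cdot dB_s .$$
By (1), $C^{-1}b\le a_i\le Cb$. Since $z^*$ is optimal among all bounded controls, bounded variations give
$$\sigma_i\beta_i=a_i\lambda_i'(z_i^*)-b\,k_i'(z_i^*),\qquad\text{and hence}\qquad |\beta|\le Cb. \tag{18}$$

For a convex function $\phi$, let $\mathsf R_\phi(s,s_0)=\phi(s)-\phi(s_0)-D\phi(s_0)\cdot(s-s_0)\ge0$. Let $z$ be any admissible control, started from $\mathbf x+e$. Itô's product rule and (18) give
$$w_K(\mathbf x,\tau)+Dw_K(\mathbf x,\tau)\cdot e-\mathbb Ef(\mathbf x(\tau))=\mathbb E\,\mathsf R_{-f}\big(\mathbf x(\tau),\mathbf x^*(\tau)\big)+\mathbb E\int_0^\tau\sum_i\big(a_i\mathsf R_{-\lambda_i}+b\,\mathsf R_{k_i}\big)(z_i,z_i^*)\,ds. \tag{19}$$
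Taking $e=0$ shows that $w=w_K$.

Because $k_i''=\lambda_i'+z\lambda_i''$, the nonnegative functions $k_i''$ and $-\lambda_i''$ have no common zero. For $z$ in a compact subset of $(0,\infty)^d$, the last integrand in (19) is therefore at least $C^{-1}b\,|z-z^*|^2$.

**Step 3: The second variation.** Let $\mathcal H$ be the Hilbert space of progressively measurable processes $\upsilon$ with $\mathbb E\int_0^\tau b|\upsilon|^2ds<\infty$. Define
$$\Xi(e,\upsilon)=e+\Big(\Big(\int_0^\tau\lambda_i'(z_i^*)\upsilon_i\,ds\Big)_{i\le d},\ \sum_i\int_0^\tau\upsilon_i\big(k_i'(z_i^*)\,ds+\sigma_i\,dB_i\big)\Big),$$
$$\mathcal E(e,\upsilon)=\frac12\,\mathbb E\Big[-\Xi^\top D^2f(\mathbf x^*(\tau))\,\Xi+\int_0^\tau\sum_i\big(b\,k_i''-a_i\lambda_i''\big)(z_i^*)\,\upsilon_i^2\,ds\Big].$$
Under the probability with density $b_\tau/b_0$, the process $B$ has bounded drift, by (18). Also $|D^2f(\mathbf x^*(\tau))|\le Cb_\tau$. Thus $\mathcal E$ is a continuous nonnegative quadratic form on $\mathbb R^{d+1}\times\mathcal H$. Consequently
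$$\Theta_{\mathbf x,\tau}(e)=\inf_{\upsilon\in\mathcal H}\mathcal E(e,\upsilon)$$
is a quadratic form in $e$, and the infimum may be taken over bounded $\upsilon$.

We claim that, whenever $(\mathbf x_n,\tau_n)\to(\mathbf x,\tau)$ and $\epsilon_n\downarrow0$,
$$\Delta_n:=\frac{w(\mathbf x_n,\tau_n)+\epsilon_nDw(\mathbf x_n,\tau_n)\cdot e-w(\mathbf x_n+\epsilon_ne,\tau_n)}{\epsilon_n^2}\longrightarrow\Theta_{\mathbf x,\tau}(e). \tag{20}$$

Let $z^n,a^n,b^n$ be the objects of Step 2 at $(\mathbf x_n,\tau_n)$. Extend all optimal controls beyond their horizons by one fixed point of $K$. Payoffs are continuous in $(\mathbf x,\tau)$, uniformly over $K$-valued controls, so $z^n$ is a maximizing sequence at $(\mathbf x,\tau)$. By (19), $z^n\to z^*$ in measure.

The terminal states thus converge in probability, and they have uniformly bounded exponential moments. Hence $(a^n,b^n)\to(a,b)$ uniformly in time, in every $L^q$ with $q<\infty$. By Jensen's and Doob's inequalities, $\sup_s1/b^n_s$ is bounded in each of these spaces.

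For bounded $\upsilon$, apply (19) at $(\mathbf x_n,\tau_n)$ to the control $z^n+\epsilon_n\upsilon$. Taylor's formula and uniform integrability give $\limsup\Delta_n\le\mathcal E(e,\upsilon)$. Therefore $\limsup\Delta_n\le\Theta_{\mathbf x,\tau}(e)$.

For the reverse inequality, let $z^n+\epsilon_n\upsilon^n$ be an optimal $K$-valued control at $(\mathbf x_n+\epsilon_ne,\tau_n)$. By (19) and the upper bound, $\mathbb E\int b^n|\upsilon^n|^2ds\le C$. By Hölder's inequality, $\upsilon^n$ is bounded in $L^{3/2}(\Omega;L^2)$. Pass to a subsequence that attains $\liminf\Delta_n$ and along which $\upsilon^n$ converges weakly to some $\upsilon$. This limit vanishes after time $\tau$.

Let $\Xi_n$ be the difference of the two terminal states, divided by $\epsilon_n$. The difference quotients of $\lambda_i$ and $k_i$ converge boundedly in measure. The stochastic integral is a bounded linear map into $L^{3/2}$, by the Burkholder–Davis–Gundy inequality. Hence $\Xi_n\to\Xi(e,\upsilon)$ weakly in $L^1$.

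By (19) and Taylor's formula,
$$\Delta_n=\mathbb E\,\Xi_n^\top M_n\Xi_n+\mathbb E\int(\upsilon^n)^\top M_n'\upsilon^n\,ds,$$
where the nonnegative matrices $M_n,M_n'$ converge in measure to those in $\mathcal E$. Such expressions are lower semicontinuous. To see this, use
$$\Xi_n^\top M_n\Xi_n\ge2\,\Xi_n^\top M_n\Xi-\Xi^\top M_n\Xi$$
on sets where the limits are bounded and the matrices converge uniformly. Along a subsequence, such sets exhaust the space by Egorov's theorem. The second term is handled in the same way. It follows that $\upsilon\in\mathcal H$ and $\liminf\Delta_n\ge\mathcal E(e,\upsilon)$. This proves (20).

**Step 4: Conclusion.** Taking a constant sequence of base points in (20) identifies $-2\Theta$ with the weak Hessian of $w$ almost everywhere.

Now let $(\mathbf x_n,\tau_n)\to(\mathbf x,\tau)$. Choose $\epsilon_n\downarrow0$ so fast that $|\Delta_n-\Theta_{\mathbf x_n,\tau_n}(e)|\le1/n$. Then (20) gives $\Theta_{\mathbf x_n,\tau_n}(e)\to\Theta_{\mathbf x,\tau}(e)$. Thus $D^2w$ is continuous, and so is $Dw$.

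Finally, $w_\tau=\max_{z\in K}\mathcal A^zw$ almost everywhere, and the right-hand side is continuous. Hence $w\in C^{2,1}$. By Step 1 and continuity, (3) holds at every point. $\square$
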